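\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\usepackage[scale={0.74,0.78}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\I}{\mathbf I}
\newcommand{\J}{\mathcal J}

\begin{document}
\title{Depth cannot reduce the dimension: Hilbert's thirteenth problem in finite smoothness, for any number of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For data on a $d$-dimensional manifold, a deep net can replace a function of many variables by functions of $d$ variables. We ask whether more layers can push this number below $d$. With continuous activation functions they can, by the Kolmogorov--Arnold theorem. We prove that a fixed finite amount of smoothness makes it impossible. For every $d\ge2$ we exhibit an entire function of $d$ variables that is not, on any open set, a finite superposition of polynomials and $C^{d^2+2}$ functions of $d-1$ variables. Depth and width are unrestricted, and all the functions may depend on the target. In fact, every analytic function with such a representation satisfies an algebraic differential equation. Consequently, on any compact smooth manifold, the least number of variables that suffices for all smooth targets equals the dimension. The main tool is a closed range theorem for linear superpositions along an arbitrary finite family of foliations by curves.
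\end{abstract}

\section{Introduction}

Learning theory offers two main explanations for the success of deep nets in high dimension, and both amount to lowering the number of variables of the functions to be learned. The first is geometric. When the inputs lie on a $d$-dimensional manifold in $\R^D$, Chui, Lin and Zhou \cite{CLZ} use one hidden layer to pass to local coordinates, and obtain the rate $\mathcal O(m^{-2s/(2s+d)})$ from $m$ samples for targets of smoothness $s\le 1$. The second is compositional. When the target is built from smooth functions of $q$ variables, the rates are governed by $q$ \cite{MP,KK,SH}. The two effects can be combined \cite{NL}.

This leaves a basic question. Is compositional structure a real restriction on a smooth target, or does a large enough net always supply it? In other words, once the first layer has gone from $D$ variables to $d$, can further layers go from $d$ to $d-1$?

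This is the superposition question behind Hilbert's thirteenth problem \cite{Hilbert}. For continuous constituents the answer is yes \cite{Arnold,Kolmogorov}. For analytic or $C^\infty$ constituents it is no, by counting Taylor coefficients. The count uses derivatives of an order that grows with the size of the net, so it gives nothing for constituents of class $C^k$ with $k$ fixed. Kolmogorov conjectured that some analytic functions are not superpositions of continuously differentiable functions of fewer variables (see \cite{V04}). The classical results in this direction concern either targets of limited smoothness, or linear superpositions whose inner functions are fixed in advance.

In this paper we settle the question for every $d\ge2$, with
\[
k=d^2+2 .
\]
This order depends only on $d$, and not on the depth or the width. The difficulty is that each differentiation of the net uses up one derivative. We show that the lost derivative can be recovered: the rough functions produced by differentiation can be replaced by smoother ones that satisfy the same equation. Differentiation can then be repeated as often as the size of the net requires.

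Section \ref{s2} defines the nets and states the replacement principle. Section \ref{s3} contains the main results. They are compared with earlier work in Section \ref{s4} and proved in Section \ref{s5}.

\section{Deep Nets of Bounded Fan-in}\label{s2}

Throughout, $d\ge2$, $k=d^2+2$, and $\mathcal X\subset[-1,1]^D$ is a compact $d$-dimensional $C^\infty$ submanifold without boundary. Lebesgue measure is written $|\cdot|$.

\subsection{Nets and localized realization}

A \emph{net of fan-in $q$} with input $x\in\R^D$ computes
\begin{equation}\label{net}
y_v=\sigma_v\big(P_v(x,y_1,\dots,y_{v-1})\big)\quad(1\le v\le N),\qquad
\mathcal N(x)=P_{N+1}(x,y_1,\dots,y_N).
\end{equation}
Here $P_1,\dots,P_N$ are polynomial maps into $\R^q$, $P_{N+1}$ is a polynomial, and $\sigma_v:\R^q\to\R$ are the activation functions. Let $\mathfrak N_q^k$ be the set of all such nets, of all sizes, with $\sigma_v\in C^k(\R^q)$. It contains every finite superposition of addition and $C^k$ functions of $q$ variables. Feedforward nets and Kolmogorov--Arnold networks \cite{KAN} have fan-in one.

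Localization as in \cite{CLZ} shows that fan-in $d$ is always enough.

\begin{proposition}\label{p1}
Every $f\in C^\infty(\mathcal X)$ is the restriction of a net in $\mathfrak N_d^\infty$.
\end{proposition}

To see this, cover $\mathcal X$ by finitely many balls $B(\zeta_i,r_i)$ such that $\mathcal X\cap B(\zeta_i,2r_i)$ is a graph over $d$ of the coordinates, denoted $x_{I_i}$. Take smooth nonnegative bumps $\eta_i(|x-\zeta_i|^2)$ that are positive exactly on $B(\zeta_i,r_i)$. On the part of $\mathcal X$ in this ball, $f/\sum_j\eta_j=g_i(x_{I_i})$ for some $g_i\in C^\infty(\R^d)$. Hence $f=\sum_i\eta_ig_i$.

\subsection{Recovering a derivative}

Let $C^{1+}$ denote the class of $C^1$ functions whose gradient is locally H\"older continuous. The following proposition is the technical core of the paper.

\begin{proposition}\label{p2}
Let $\Omega\subset\R^d$ be open and nonempty, and let $\pi_1,\dots,\pi_M:\Omega\to\R^{d-1}$ be $C^k$ submersions. There is a ball $V\subset\Omega$ with the following property. Let $p_c:V\to\R^{n_c}$ and $r:V\to\R$ be of class $C^{1+}$, and suppose that
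\begin{equation}\label{lin}
\sum_{c=1}^M p_c(x)\cdot b_c(\pi_c(x))=r(x)
\end{equation}
holds on a set $E\subset V$ of positive measure, with continuous $b_c:\R^{d-1}\to\R^{n_c}$. Then (\ref{lin}) has a solution $(b_c)$ of class $C^{1+}$ on some subset of $E$ of positive measure.
\end{proposition}

The ball depends only on the maps $\pi_c$. No general position is assumed: the maps may share variables in any way.

\section{Analysis of the Minimal Fan-in}\label{s3}

After a permutation of coordinates, $\mathcal X$ is locally the graph of a smooth map $\psi$ from an open subset of $\R^d$ to $\R^{D-d}$. Our first theorem says that fan-in below $d$ forces an algebraic relation among the derivatives of the target. The case $D=d$, in which $\psi$ is absent, is included.

\begin{theorem}\label{t1}
Let $\Omega\subset\R^d$ be open and nonempty, $\psi\in C^\infty(\Omega,\R^{D-d})$ and $f\in C^\infty(\Omega)$. Suppose that $f(x)=\mathcal N(x,\psi(x))$ on $\Omega$ for some $\mathcal N\in\mathfrak N_{d-1}^k$. Then, for all $x$ in a set of positive measure, the family $(\partial^\beta f(x))_{\beta\in\mathbb N_0^d}$ is algebraically dependent over the field generated by the numbers $\partial^\beta\psi_i(x)$.

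In particular, if $D=d$, $\Omega$ is connected and $f$ is analytic, then some nonzero polynomial with integer coefficients in $f$ and its partial derivatives vanishes identically.
\end{theorem}

The second theorem gives targets that violate this conclusion.

\begin{theorem}\label{t2}
{\rm(i)} Let $\mathfrak p_\beta$, $\beta\in\mathbb N_0^d$, be distinct primes. The entire function
\[
f^*(x)=\sum_{\beta\in\mathbb N_0^d}e^{-\sqrt{\mathfrak p_\beta}}\,\frac{x^\beta}{\beta!}
\]
does not agree with a net in $\mathfrak N^k_{d-1}$ on any nonempty open subset of $\R^d$.

{\rm(ii)} Let $G(x)=\sum_{\beta\in\mathbb N_0^D}\omega_\beta x^\beta/\beta!$, where the $\omega_\beta$ are independent and uniform on $[-1,1]$. Almost surely, $G$ does not agree with a net in $\mathfrak N^k_{d-1}$ on any nonempty open subset of $\mathcal X$.

{\rm(iii)} Let the regression function $f_\rho$ be the restriction to $\mathcal X$ of such a $G$, and let the input distribution $\rho_X$ have support $\mathcal X$. Let $\mathfrak H$ consist of the nets of fan-in $d-1$ in which $N$, the degrees and coefficients of the $P_v$, and the norms $\|\sigma_v\|_{C^{k+1}}$ are bounded by a given constant. Then
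\[
\inf_{\mathcal N\in\mathfrak H}\|\mathcal N-f_\rho\|_{L^2(\rho_X)}>0 .
\]
Thus no learning algorithm with values in $\mathfrak H$ is consistent.
\end{theorem}

By Proposition \ref{p1} and Theorem \ref{t2}(ii), the least fan-in with which $C^k$ nets realize all smooth targets on $\mathcal X$ is exactly $\dim\mathcal X$. This remains true if only restrictions of entire functions are required. By part (i), no fixed fan-in is enough for $C^k$ nets in all dimensions: each additional variable gives new functions.

\section{Related Work and Discussions}\label{s4}

Vitushkin \cite{V54} proved that, for $\ell\ge 1$ and $d/r>q/\ell$, some $C^r$ functions of $d$ variables are not superpositions of $C^\ell$ functions of $q$ variables. This compares the sizes of two function classes. It cannot reach $C^\infty$ or analytic targets, whose metric entropy is smaller than that of a single $C^\ell$ activation function. For analytic targets, the closest results are those of Vitushkin and Henkin \cite{V64,VH}. They concern sums $\sum_ip_i\,g_i(q_i)$ in which the $p_i$ and the smooth functions $q_i$ are fixed before the target is chosen. Fridman \cite{Fridman} studied such sums in more variables. In Theorem \ref{t1} the inner functions depend on the target and are nested to any depth. We know of no published result of this kind for a fixed finite order of smoothness.

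In the neural network literature, Kolmogorov's theorem underlies the fixed-size nets of Maiorov and Pinkus \cite{MaP}, while Girosi and Poggio \cite{GP} objected to the roughness of its constituents. Kolmogorov--Arnold networks \cite{KAN} were motivated in part by the hope that larger nets admit smooth representations. Samadi, M\"uller and Schuppert \cite{SMS} count derivatives for a given architecture, which requires smoothness growing with its size. Theorem \ref{t2} removes this requirement and allows multivariate activation functions.

Several ideas in the proof come from elsewhere. Elimination by repeated differentiation goes back to Ostrowski \cite{Ostrowski}. Averaging a functional equation to gain regularity is a standard device \cite{Jarai}. Lemma \ref{chain} is a finite smoothness form of the curvature condition of Christ, Nagel, Stein and Wainger \cite{CNSW}. Operator algebras graded by a semilattice, and the parametrix in Step 1 of Lemma \ref{closed}, are adapted from the quantum $N$-body problem \cite{ABG}. They are needed because, for large $d$, the $\pi_c$ can share variables at many nested levels, and each level can carry its own family of homogeneous solutions. The main new step is the construction of a set on which the ranges at all levels are closed at once.

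We note three limitations. We do not reach the class $C^1$ of Kolmogorov's conjecture; the order $d^2+2$ is needed for Lemma \ref{chain}. Algebraic functions satisfy differential equations, so we learn nothing about the equation of degree seven in Hilbert's original question. Finally, our results concern exact representation and nets of bounded size, and do not restrict approximation by growing nets.

\section{Proofs of the main results}\label{s5}

We prove six lemmas, then Proposition \ref{p2}, and then the two theorems.

\subsection{Leaves and chains}

Let $X_c$ be a nonvanishing $C^{k-1}$ vector field spanning $\ker d\pi_c$. Shrink $\Omega$ so that, for every set of indices and every $j\le d$, the brackets of length at most $j$ of the corresponding $X_c$ span a distribution of constant rank. These ranks increase strictly with $j$ until they stabilize. So for $j=d$ we obtain the smallest involutive distribution containing those fields, and it is of class $C^{k-d}$.

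Let $\Lambda$ consist of these distributions and the full tangent bundle $o$. Its elements are called \emph{classes}. Write $e\le a$ if $e\supset a$. Then $\Lambda$ has a meet $\wedge$, and $o$ is its least element. We identify $c$ with the line field of $X_c$. If two indices give the same line field, their submersions differ locally by a $C^k$ diffeomorphism, and we merge their terms in (\ref{lin}).

Fix $x_0\in\Omega$. By the Frobenius theorem, each class $e$ has a $C^{k-d}$ chart $(t,\xi)$ near $x_0$, with $t=\pi_e(x)$ and $e=\ker d\pi_e$. For $e=c$ we keep the given $\pi_c$, and $\pi_o$ maps to a point of mass one. Let $V$ be a small ball about $x_0$ whose closure lies in all these charts. An \emph{$e$-leaf} is a level set of $\pi_e$ in $V$. It carries the measure $\mu_t$, with positive $C^{k-d-1}$ density in $\xi$, determined by $dx=d\mu_t\,dt$. Put
\[
\I_eu(x)=\int u\,d\mu_{\pi_e(x)} .
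\]
If $e\le a$, each $e$-leaf is a union of $a$-leaves, and its measure disintegrates into theirs.

Call a word in the alphabet $\Lambda$ \emph{saturated} if it splits into $d$ consecutive blocks, each containing all the letters of the word. Every word of length $l:=d^{|\Lambda|}$ has a saturated factor. Indeed, cut it into $d$ equal blocks. Either it is saturated, or some block uses fewer letters, and we repeat with that block.

\begin{lemma}\label{chain}
If $V$ is small enough, the following holds. Let $a_1\cdots a_n$ be saturated, $n\le4l$, $e=a_1\wedge\dots\wedge a_n$, and $\phi_0,\dots,\phi_n\in C_c(V)$. For every $\varepsilon>0$ there is a kernel $\kappa\in C_c(V\times V)$ such that
\[
\phi_0\I_{a_1}\phi_1\cdots\I_{a_n}\phi_nu\,(x)=\int\kappa(x,x')u(x')\,d\mu_{\pi_e(x)}(x')+Ru(x),
\]
where $R$ has norm at most $\varepsilon$, both on $L^2$ and on the bounded Borel functions with the supremum norm.
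\end{lemma}

{\bf Proof.} Choose a $C^{k-d}$ frame for each class, and parametrize the leaf through a point by composing the flows of the frame. The left side becomes $\int m(x,\tau)u(\Phi(x,\tau))\,d\tau$. Here $m$ is continuous with compact support, and $\Phi(x,\tau)$ is a composition of flows, lying in the $e$-leaf of $x$. The times $\tau$ are small when $V$ is small. Let $p$ be the rank of $e$. We claim that some $p\times p$ minor $J(x,\tau)$ of $\partial_\tau(\xi\circ\Phi)$ has a nonzero $\tau$-derivative of order at most $d^2-d$ at $(x_0,0)$. Note that $J$ is of class $C^{k-d-2}=C^{d^2-d}$.

On the $e$-leaf of $x_0$, the frame fields $Z_i$ of the letters are of class $C^{k-d-1}$ in $\xi$, and their brackets of length at most $d$ span $\R^p$. Replacing them by their Taylor polynomials of degree $k-d-1$ changes neither these brackets at $x_0$ nor the derivatives in the claim. So we may take them smooth.

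We use the nilpotent approximation \cite[Sections 4--5]{Bellaiche}. It provides coordinates centred at $x_0$ and integer weights $1\le w_j\le d$ such that, with $\delta_\lambda\xi=(\lambda^{w_j}\xi_j)_j$, the fields $\lambda\,\delta_\lambda^*Z_i$ converge locally smoothly as $\lambda\to0$. The limits are complete and bracket generating on $\R^p$. They cannot all be tangent to a submanifold of dimension less than $p$. So, adding one flow at a time, we find $p$ of them whose composed flows, started at $0$, have rank $p$ at some choice of times. By saturation, this sequence occurs as a subsequence of the flows in $\Phi$. Hence, for a suitable minor, $\lambda^{p-\sum w_j}J(x_0,\lambda\tau)$ has a nonzero limit for some $\tau$. As $\sum w_j-p\le d^2-d$, the claim follows.

There are finitely many words, so for small $V$ the derivative in the claim is nonzero at all relevant $(x,\tau)$. For each $x$, the zero set of $J(x,\cdot)$ then lies in finitely many $C^1$ hypersurfaces and is null. By compactness, the measure of $\{\tau:(x,\tau)\in\operatorname{supp}m,\ |J(x,\tau)|\le2\eta\}$ tends to $0$ with $\eta$, uniformly in $x$.

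Split $m$ continuously into a part supported in $\{|J|\ge\eta\}$ and a part supported in $\{|J|\le2\eta\}$. A partition of unity and a change of variables turn the first part into a continuous kernel. The second gives an operator that is small in the supremum norm and bounded on $L^1$ independently of $\eta$. It is therefore small on $L^2$. $\Box$

\medskip
Fix this $V$, and let $W\Subset V$ be an open ball. Call a Borel set $Y\subset W$ \emph{$\theta$-closed} if every leaf, intersected with $W$, either lies in $Y$ or meets $Y$ in measure at most $\theta$. An open set $B\subset W$ has a smallest $\theta$-closed superset $[B]_\theta$, obtained by repeatedly adding the leaves that exceed the threshold. This set is open, because $t\mapsto\mu_t(B)$ is lower semicontinuous for open $B$.

\begin{lemma}\label{perc}
For each $\theta>0$ there is $\beta>0$ with the following property. For every open $B\subset W$ there are Borel sets $Z_0=B,Z_1,\dots,Z_l\subset W$ covering $[B]_\theta$, such that each point of $Z_{i+1}$ lies on a leaf meeting $Z_i$ in measure greater than $\beta$. In particular, $|[B]_\theta|\le C_\theta|B|$.
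\end{lemma}

{\bf Proof.} Take $\phi\in C_c(V)$ with $\phi\ge1_W$. Choose thresholds $0<\theta_e\le\theta/(l+1)$, larger classes first, as follows. For every saturated word $a_1\cdots a_n$ with $n\le l$, meet $e$ and all $a_i>e$, we require for all $x$ and all Borel $Z$ that
\begin{equation}\label{thr}
\mu_{\pi_e(x)}(Z)\le\theta_e\quad\Longrightarrow\quad
\phi\I_{a_1}\phi\cdots\I_{a_n}\phi1_Z(x)<\prod_i\theta_{a_i}|\Lambda|^{-l}.
\end{equation}
This is possible by Lemma \ref{chain}. Put $\beta=\min_e\theta_e$.

Say that an $e$-leaf has \emph{generation} $i+1$ if it meets $Z_i$ in measure greater than $\theta_e$, and neither it nor a leaf of smaller class containing it has an earlier generation. Let $Z_{i+1}$ be the union of these leaves, intersected with $W$. It is enough to show that no leaf has generation $l+1$, for then $Z_0\cup\dots\cup Z_l$ is $\theta$-closed.

Attach to each leaf of generation $i\le l+1$ a word of length $i$, and let $Z(w)$ be the union, within $W$, of the leaves with word $w$. In generation one, the word is the class. An $a$-leaf of generation $i+1$ receives $aw$, where $w$ is the lexicographically first word of length $i$ such that $Z(w)$ meets the leaf in measure greater than $\theta_a|\Lambda|^{-l}$.

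Suppose that some leaf has generation $l+1$. Passing to a suffix of its word, we find a leaf $\ell$ with word $uw$, where $w$ is nonempty and $u$ is saturated, with meet $e$. Let $\ell_e$ be the $e$-leaf containing $\ell$. Starting at $\ell$, follow intersecting leaves that carry the successive suffixes of $uw$. Those that correspond to letters of $u$ lie in $\ell_e$.

If $e$ is a letter of $u$, it occurs at least twice. Then $\ell_e$ has two generations, which is impossible. Otherwise (\ref{thr}) shows that $\ell_e$ meets $Z(w)$ in measure greater than $\theta_e$. So $\ell_e$ lies in a leaf of class at most $e$ and generation at most $|w|+1<|uw|$. This contradicts the definition of the generation of $\ell$.

The last assertion follows from Chebyshev's inequality. $\Box$

\subsection{Regular sets and their operator algebra}

Let $F\subset E\subset W$ be compact. We say that $F$ is \emph{$\theta$-thick in $E$} if every leaf that meets $F$ meets $E\setminus F$ in measure at most $\theta$. For example, $E\setminus[B]_\theta$ is $\theta$-thick in $E$. The parameters add along a chain of inclusions, and a decreasing intersection of $\theta$-thick sets is $\theta$-thick.

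We call $E$ \emph{regular} if $|E|>0$, the function $t\mapsto\mu_t(E)$ is continuous on $\pi_e(E)$ for every class $e$, and it is positive there for the line fields $e=c$.

\begin{lemma}\label{lusin}
Let $F\subset W$ be compact, $\eta>0$ and $e\in\Lambda$. Suppose we are given a null set of values of $\pi_e$ and, for each compact $G\subset F$, a measurable function $\lambda_G$ of these values. Then there are compact sets $F=G_0\supset G_1\supset\cdots$, each $\eta$-thick in $F$, whose intersection $G$ has these properties:
\begin{itemize}
\item $|F\setminus G|\le\eta$, and $G$ is $2^{-i}\eta$-thick in $G_i$;
\item $\pi_e(G)$ avoids the null set, and each $\lambda_{G_i}$ is continuous on $\pi_e(G)$;
\item $t\mapsto\mu_t(G)$ is continuous on $\pi_a(G)$ for every $a\in\Lambda$.
\end{itemize}
\end{lemma}

{\bf Proof.} Given $G_i$, apply Lusin's theorem to $\lambda_{G_i}$ and, for each class, to $t\mapsto\mu_t(G_i)$. Include the null set in the exceptional open set. Let $B_i$ be the union of the preimages in $W$ of the exceptional sets, and put $G_{i+1}=G_i\setminus[B_i]_{2^{-i-1}\eta}$. By Lemma \ref{perc} we can arrange that $|G_i\setminus G_{i+1}|\le2^{-i-1}\eta$. Finally, $\mu_t(G_i)\to\mu_t(G)$ uniformly on $\pi_a(G)$. $\Box$

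\medskip
For regular $E$, let $\J_e$ be the norm-closed span of the operators $1_E\phi\I_e\phi'1_E$ on $L^2(E)$, with $\phi,\phi'\in C_c(V)$. Put $\mathcal A_e=\sum_{a\ge e}\J_a$. We complexify when speaking of $C^*$-algebras.

\begin{lemma}\label{alg}
Let $E$ be regular.

{\rm(a)} $\J_a\J_{a'}\subset\J_{a\wedge a'}$, and each $\mathcal A_e$ is a $C^*$-algebra.

{\rm(b)} If $K\in\mathcal A_o$, then $\|1_FK1_{E\setminus F}\|\to0$ as $\theta\to0$, uniformly over the sets $F$ that are $\theta$-thick in $E$.

{\rm(c)} For $K\in\mathcal A_o$ there is a constant $C$ such that, for every $\varepsilon>0$, some operator $\widetilde K$ on $L^2(\R^d)$ satisfies
\[
\|1_E\widetilde K-K1_E\|\le\varepsilon,\qquad\|\widetilde K\|\le C,\qquad
\|\widetilde Ku\|_{H^2}\le C\|u\|_{H^2}+C_\varepsilon\|u\|_2 .
\]
\end{lemma}

{\bf Proof.} Take $w_j\in C_c^\infty(V)$ with $1\ge w_j\downarrow1_E$. Regularity and Dini's theorem give, for each $e$,
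\begin{equation}\label{dini}
\sup_{t\in\pi_e(E)}\int(w_j-1_E)\,d\mu_t\longrightarrow0 .
\end{equation}

(a) Let $\J'_e$ be the closed span of the operators $\phi\I_e\phi'$ on $L^2(V)$. Let $T=\phi_0\I_a\phi_1\I_{a'}\phi_2$ and $e=a\wedge a'$. We have $T\phi\I_e\phi'=(T\phi)\I_e\phi'$, and likewise for $T^*$. So $\J_e'$ is a closed ideal in the $C^*$-algebra generated by $\J_e'$ and $T$. Lemma \ref{chain} and the Stone--Weierstrass theorem give $(T^*T)^d\in\J_e'$. A self-adjoint nilpotent element of the quotient is zero, so $T\in\J'_e$.

By (\ref{dini}) and the Cauchy--Schwarz inequality, $\|1_EK(w_j-1_E)\|\to0$ for $K\in\J'_a$. Hence, for $K'\in\J'_{a'}$,
\[
1_EK1_EK'1_E=\lim_j1_EKw_jK'1_E\in\J_e .
\]
It remains to see that the sum of the $\J_a$ over a meet-closed set of classes is closed. Remove a maximal class. By induction the remaining sum is a closed ideal, and the sum of a closed ideal and a $C^*$-subalgebra is closed \cite[1.8.4]{Dixmier}.

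(b) For a generator of $\J_e$, the norm is $O(\sqrt\theta)$ by Cauchy--Schwarz on each leaf. The general case follows by approximation.

(c) We may assume that $K\in\J_e$ and $\varepsilon\le1$. Choose a finite sum $K'=\sum\phi_i\I_e\phi_i'$, with smooth $\phi_i,\phi_i'$, such that $\|1_EK'1_E-K\|\le\varepsilon/2$. By (\ref{dini}), for large $j$ the operators $w_jK'w_j$ and $1_EK'1_E$ differ by at most $\varepsilon/2$ on every $e$-leaf that meets $E$. The norm $\nu(t)$ of $w_jK'w_j$ on the leaf $t$ is continuous in $t$, and it is at most $\|K\|+1$ for almost every $t\in\pi_e(E)$.

Choose a smooth $\chi(t)\in[0,1]$ that equals $1$ where $\nu\le\|K\|+1$ and $0$ where $\nu\ge\|K\|+2$. Then $\widetilde K=\chi w_jK'w_j$ satisfies the first two bounds. In the chart $(t,\xi)$ it is an integral operator in $\xi$ with a $C^2$ kernel. When $\widetilde Ku$ is differentiated twice, the only terms with two derivatives on $u$ are $\widetilde K\partial_{t_i}\partial_{t_j}u$. All other terms are bounded by $C_\varepsilon\|u\|_{H^1}\le\|u\|_{H^2}+C'_\varepsilon\|u\|_2$. $\Box$

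\subsection{A closed range theorem}

Assume now that the $p_c$ are bounded and continuous. For $b_c\in L^2(\R^{d-1})^{n_c}$ put
\[
L_eb=\sum_{c\ge e}p_c\cdot(b_c\circ\pi_c).
\]
We say that $L_e$ has \emph{closed range on $E$} if its range in $L^2(E)$ is closed. If $F$ is $\theta$-thick in $E$ and each $b_c$ vanishes outside $\pi_c(F)$, then Fubini's theorem gives
\begin{equation}\label{hole}
\|L_eb\|_{L^2(E\setminus F)}\le C\sqrt\theta\,\|b\| .
\end{equation}
The same estimate holds on each $e$-leaf.

\begin{lemma}\label{inherit}
Suppose that $L_e$ has closed range on $E$. There are $C,\theta_0>0$ such that, if $F$ is $\theta_0$-thick in $E$, every $u$ in the range of $1_FL_e$ has a preimage of norm at most $C\|u\|_2$. In particular, $L_e$ has closed range on $F$.
\end{lemma}

{\bf Proof.} Let $b$ be orthogonal to $\ker(1_FL_e)$. Then each $b_c$ vanishes outside $\pi_c(F)$, and $b$ is orthogonal to $\ker(1_EL_e)$. So $\|L_eb\|_{L^2(E)}\ge\gamma\|b\|$ for a fixed $\gamma>0$, and (\ref{hole}) gives $\|L_eb\|_{L^2(F)}\ge(\gamma-C\sqrt{\theta_0})\|b\|$. $\Box$

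\begin{lemma}\label{closed}
Every compact subset of $W$ of positive measure contains a regular set on which all the operators $L_e$ have closed range.
\end{lemma}

{\bf Proof.} Repeatedly remove, for all line fields $c$, the $c$-leaves that meet the current set in measure less than $\delta$. The sets stay compact, by upper semicontinuity of the leaf measure. Each leaf is removed at most once, so the total loss is $O(\delta)$. For small $\delta$, Lemma \ref{lusin} applied to what is left gives a regular set.

We treat the classes one at a time, larger ones first. Suppose that $E$ is regular and that $L_a$ has closed range on $E$ for all $a>e$. For all small $\theta$ we shall find a regular set, $2\theta$-thick in $E$, on which $L:=L_e$ has closed range. By Lemma \ref{inherit} the ranges already treated stay closed, so this proves the lemma.

{\it Step 1: An estimate up to finitely many functionals.} Conditional expectation on $E$ given $\pi_c$ is $\mathbf P_c=\mu_{\pi_c(\cdot)}(E)^{-1}\I_c1_E$, which lies in $\J_c$ by regularity. Regard $L$ as an operator on
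\[
\mathcal H=\bigoplus_{c\ge e}\big(\mathbf P_cL^2(E)\big)^{n_c}.
\]
This does not change its range. The operators on $\mathcal H$ with matrix entries in $\mathcal A_e$ form a unital $C^*$-algebra $\mathcal B$ containing $L^*L$.

For $a>e$, let $\Pi_a$ be the projection onto the summands with $c\ge a$. Let $Q_a$ be the projection onto $\ker L\cap\Pi_a\mathcal H$. Since $L_a$ has closed range, the nonzero spectrum of $\Pi_aL^*L\Pi_a$ is bounded away from zero. Hence $Q_a\in\mathcal B$, and
\[
S=L^*L+\sum_{a>e}Q_a
\]
satisfies $\Pi_aS\Pi_a\ge\gamma\Pi_a$ for all $a>e$, with some $\gamma>0$.

Let $\mathcal I_a$ be the ideal of $\mathcal B$ formed by the operators with entries in $\sum\{\J_{a'}:a'\ge e,\ a'\not\ge a\}$. It contains $1-\Pi_a$. So $S$ is congruent modulo $\mathcal I_a$ to the invertible element $\Pi_aS\Pi_a+1-\Pi_a$, and there is $B_a\in\mathcal B$ with $1-B_aS\in\mathcal I_a$. Write
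\[
\prod_{a>e}(1-B_aS)=1-BS=:K .
\]
The only class $a'\ge e$ with $a'\not\ge a$ for every $a>e$ is $e$ itself. By Lemma \ref{alg}(a), the entries of $K$ therefore lie in $\J_e$. (If $e$ is maximal, then $B=0$ and $K=1$, and the same holds.)

All these operators commute with multiplication by bounded functions of $t=\pi_e(x)$. They thus act leaf by leaf, on spaces $\mathcal H(t)$ with inner product $\int_Eb\cdot b'\,d\mu_t$. For compact $F\subset E$, let $H_F(t)$ be the orthogonal complement of
\[
\{b\in\mathcal H(t):Lb=0\ \ \mu_t\text{-a.e. on }F\}.
\]
It decreases when $F$ does, and the components of its elements vanish outside $\pi_c(F)$. For almost every $t$, each $b\in H_E(t)$ satisfies $Q_ab=0$, and hence $b=BL^*Lb+Kb$.

Approximate $K$ within $1/4$ by a matrix of finite sums of generators of $\J_e$, and use (\ref{hole}). We obtain bounded continuous vector functions $z_1,\dots,z_n$ with the following property for all small $\theta$. Outside a fixed null set of $t$,
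\begin{equation}\label{garding}
\|b\|\le C\|Lb\|_{L^2(F,\mu_t)}+\sum_{i=1}^n|\langle b,z_i\rangle|,\qquad b\in H_F(t),
\end{equation}
for every $F$ that is $2\theta$-thick in $E$. Fix such a $\theta$, with $2\theta$ less than $|E|$ and less than $\mu_y(E)$ for all $c$ and all $y\in\pi_c(E)$.

{\it Step 2: Removal of defects.} Let $\kappa>0$. Call $b\in H_F(t)$ a \emph{defect} of $F$ at $t$ if
\[
\|b\|\le1,\qquad\sum_i|\langle b,z_i\rangle|\ge1,\qquad\mu_t(F\cap\{Lb\ne0\})<\kappa .
\]
We construct open sets $\varnothing=D_0\subset D_1\subset\cdots\subset W$ and put $F_j=E\setminus[D_j]_\theta$. Let $T_j$ be the set of $t$ at which $F_j$ has a defect.

In the chart $(t,\xi)$, the spaces $\mathcal H(t)$ are subspaces of a fixed separable $L^2$ space. The projection onto $H_{F_j}(t)$ is the strong limit of $T(T+1/i)^{-1}$, with $T=L^*1_{F_j}L$, so it is Borel in $t$. Thus the pairs $(t,b)$ with $b$ a defect form a Borel set. By the Jankov--von Neumann theorem \cite[18.1]{Kechris}, the projection of a Borel set in a product of Polish spaces is measurable and admits a measurable selection. So we can select defects $b_j(t)$, $t\in T_j$, measurably. Choose an open set $D_{j+1}\supset D_j$ that contains the sets $F_j\cap\{Lb_j(t)\ne0\}$ on the leaves $t\in T_j$, and satisfies
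\[
|D_{j+1}\setminus D_j|\le\kappa|T_j|+2^{-j}\kappa .
\]

For almost every $t\in T_j$, the function $Lb_j(t)$ vanishes on $F_{j+1}$. So the defects selected at a given $t$ are mutually orthogonal. By Bessel's inequality their number is at most $n\sum_i\|z_i\|^2$, which is bounded independently of $t$ and $\kappa$. Hence $\sum_j|T_j|\le C$ and $|D_j|\le C\kappa$. Using Lemma \ref{perc}, fix $\kappa$ so small that $|[D_j]_\theta|\le\theta$ for all $j$.

The set $F=\bigcap_jF_j$ is $\theta$-thick in $E$, and $|E\setminus F|\le\theta$. A defect of $F$ at $t$ is a defect of $F_j$ for all large $j$. Therefore $F$ has no defect at almost every $t$.

{\it Step 3: A uniform lower bound.} Put
\[
\lambda_G(t)=\min\Big(1,\ \inf\{\|Lb\|_{L^2(G,\mu_t)}:b\in H_G(t),\ \|b\|=1\}\Big).
\]
Apply Lemma \ref{lusin} to $F$, with $\eta<\min(\kappa,\theta)$ and with the null sets of Steps 1 and 2. The resulting set $G$ is regular and $2\theta$-thick in $E$. By (\ref{hole}),
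\begin{equation}\label{lsc}
\lambda_G(t)\ge\lambda_{G_i}(t)-C2^{-i/2}.
\end{equation}

Suppose that $\lambda_{G_i}(t)\to0$ for some $t\in\pi_e(G)$. Choose unit vectors $b_i\in H_{G_i}(t)$ with $\|Lb_i\|_{L^2(G_i,\mu_t)}\to0$, and let $b\in H_F(t)$ be a weak limit point. By (\ref{garding}), $\sum_j|\langle b,z_j\rangle|\ge1$. Moreover $Lb=0$ on $G$, and $\mu_t(F\setminus G)<\kappa$. So $b$ is a defect of $F$, a contradiction.

Thus, at every $t\in\pi_e(G)$, the right side of (\ref{lsc}) is positive for some $i$. It is continuous on the compact set $\pi_e(G)$. Hence $\lambda_G$ has a positive lower bound there, and $L$ has closed range on $G$. $\Box$

\subsection{Proof of Proposition \ref{p2}}

We may assume that $E$ is compact, that $E\subset W\Subset W'\Subset V$ for balls $W,W'$, and that $p_c,r$ have compact support in $V$ and lie in the H\"older class $C^{s_0}$, $1<s_0<2$. By Lemma \ref{closed}, we may also assume that $E$ is regular and that $L=L_o$ has closed range on $E$.

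Fix $1<s''<s'<s<s_0$. We use the norm of the Besov space $B^s_{2,\infty}$,
\[
\|u\|_{(s)}=\sup_{0<h\le1}h^{-s}\inf_{v\in H^2}\big(\|u-v\|_2+h^2\|v\|_{H^2}\big).
\]
Multiplication by a $C^{s_0}$ function is bounded on this space \cite[2.8.2]{Triebel}. Composition with $\pi_c$, followed by a cutoff, is bounded on $L^2$ and $H^2$. Hence $\|Lg\|_{(s)}\le C\|g\|_{(s)}$.

We shall choose a large number $R$, put $\varepsilon=R^{-s}$, and then choose $\theta$ and $h_0$, in this order. Constants $C$, $C_1$, $C_*$ are independent of all four.

{\it Step 1: A smooth approximate inverse.} Regard $L$ as an operator on $\mathcal H$, as in Lemma \ref{closed}. Its Moore--Penrose inverse $L^+$ is a continuous function of $L^*L$, multiplied by $L^*$. So it has entries in $\mathcal A_o$. Approximate these entries by Lemma \ref{alg}(c), obtaining vectors $\widetilde K_c$ of operators, and put
\[
(Au)_c(y)=m_c(y)\int w_j\,\widetilde K_cu\,d\mu_y .
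\]
Here $m_c$ is smooth, bounded by a fixed constant, and close to $1/\mu_y(E)$ on $\pi_c(E)$. If the approximations are fine enough and $j$ is large, then (\ref{dini}) gives
\begin{equation}\label{A1}
\|LAu-LL^+1_Eu\|_{L^2(E)}\le\varepsilon\|u\|_2 .
\end{equation}
Differentiating under the integral gives $\|Au\|_{H^2}\le C\|u\|_{H^2}+C_\varepsilon\|u\|_2$. Consequently
\begin{equation}\label{A2}
\|Au\|_2\le C\|u\|_2,\qquad\|Au\|_{(s)}\le C\|u\|_{(s)}+C_\varepsilon\|u\|_2 .
\end{equation}
Using Lemma \ref{alg}(b), fix $\theta\le\theta_0$ so that $\|1_{G}LL^+1_{E\setminus G}\|\le\varepsilon$ whenever $G$ is $\theta$-thick in $E$.

{\it Step 2: Thick neighbourhoods.} Let $C_1\ge2$ be a constant with this property: if two $e$-leaves pass within a small distance $h$ of each other, the map $(t,\xi)\mapsto(t',\xi)$ between them moves points of $W$ by at most $C_1h$, and changes measures by a factor of at most $C_1$. Let $\beta$ be given by Lemma \ref{perc} for $\theta$ and $W$.

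Let $E^*$ be the compact set of $x\in E$ such that $|E\cap B(x,h)|\ge\frac12|B(x,h)|$ for all $h\le h_0$. The open set $U=\{\operatorname{dist}(\cdot,E)<2h_0\}\setminus E^*$ has measure tending to $0$ with $h_0$, by the Lebesgue density theorem. Let $Y=[U]_{\beta/C_1}$, formed in the ball $W'$, and put $F=E\setminus Y\subset E^*$. Fix $h_0\le1$ small compared with the distances from $E$ to $\partial W$ and from $W$ to $\partial W'$, and so small that $|F|>0$ and $C_\varepsilon h_0^s\le1$.

Write $F_h$ for the closed $h$-neighbourhood of $F$. We claim that for each $h\le h_0$ there is a set $E^h$, $\theta$-thick in $E$, with
\begin{equation}\label{sandwich}
E\cap F_{C_1^{-l}h}\subset E^h\subset F_h .
\end{equation}
Let $B=\{x\in W:\operatorname{dist}(x,W'\setminus Y)>h\}$ and $E^h=E\setminus[B]_\theta$, formed in $W$. A point of $W'\setminus Y$ at distance less than $2h_0$ from $E$ lies in $F$. This gives the second inclusion.

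For the first, take the sets $Z_i$ of Lemma \ref{perc}. We show by induction that no point of $W'\setminus Y$ lies within $C_1^{-i}h$ of a point of $Z_i$. This is clear for $i=0$. Suppose that $x'\in W'\setminus Y$ lies within $C_1^{-i-1}h$ of $x\in Z_{i+1}$. Some leaf through $x$ meets $Z_i$ in measure greater than $\beta$. Transport this intersection to the leaf of the same class through $x'$. By induction the image lies in $Y$, and its measure exceeds $\beta/C_1$. So $x'\in Y$, a contradiction. This proves (\ref{sandwich}).

{\it Step 3: Cutoffs.} Let $\chi_h$ be smooth, equal to $1$ on $F_h$ and supported in $F_{2h}$, with $|\nabla^i\chi_h|\le Ch^{-i}$ for $i\le2$. Cover $F_{2h}$ by balls $B(x,3h)$, $x\in F$, with bounded overlap. The $L^2$ norm of an affine function on such a ball is at most $C$ times its norm on $E\cap B(x,h)$, because $x\in E^*$. With the Poincar\'e inequality this gives
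\begin{equation}\label{cut0}
\|\chi_hv\|_2+h^2\|\chi_hv\|_{H^2}\le C\big(\|v\|_{L^2(E\cap F_h)}+h^2\|v\|_{H^2}\big).
\end{equation}
Put $m(u,h)=\|u\|_{L^2(E\cap F_h)}+h^s\|u\|_{(s)}$. We deduce that
\begin{equation}\label{cut}
\|\chi_hu\|_2+h^s\|\chi_hu\|_{(s)}\le C\,m(u,h).
\end{equation}
Indeed, for $h'\le h$ choose $v$ with $\|u-v\|_2+h'^2\|v\|_{H^2}\le2h'^s\|u\|_{(s)}$. By (\ref{cut0}),
\[
\|\chi_hu-\chi_hv\|_2+h'^2\|\chi_hv\|_{H^2}\le C(h'/h)^s\,m(u,h).
\]
With $h'=h$, (\ref{cut0}) also gives $\|\chi_hu\|_2\le Cm(u,h)$. This bound takes care of the scales $h'>h$.

{\it Step 4: Iteration.} Assume $R\ge C_1^l$, and define
\[
h_j=R^{-j}h_0,\qquad g_0=0,\qquad u_j=r-Lg_j,\qquad g_{j+1}=g_j+A(\chi_{h_j}u_j).
\]
Write $m_j=m(u_j,h_j)$. By (\ref{A2}) and (\ref{cut}),
\begin{equation}\label{incr}
\|g_{j+1}-g_j\|_2+h_j^s\|g_{j+1}-g_j\|_{(s)}\le Cm_j .
\end{equation}
In particular, $h_{j+1}^s\|u_{j+1}\|_{(s)}\le CR^{-s}m_j$.

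Since (\ref{lin}) is solvable, $u_j$ lies in the range of $L$ on $E$. Put $G=E^{h_j}$ and $\tilde u=\chi_{h_j}u_j$, so that $\tilde u=u_j$ on $G$. Lemma \ref{inherit} gives $b'$ with $Lb'=u_j$ on $G$ and $\|b'\|\le Cm_j$. Thus $\tilde u=Lb'+z$ on $E$, where $z$ vanishes on $G$ and $\|z\|_2\le Cm_j$. As $LL^+$ is the identity on the range of $L$, we have
\[
\tilde u-LL^+1_E\tilde u=-LL^+z\qquad\text{on }G.
\]
The choice of $\theta$ and (\ref{A1}) now give $\|u_{j+1}\|_{L^2(G)}\le C\varepsilon m_j$. By (\ref{sandwich}), $G$ contains $E\cap F_{h_{j+1}}$. Altogether,
\[
m_{j+1}\le C_*R^{-s}m_j .
\]

Choose $R$ so that also $R^{s-s'}\ge2C_*$. From (\ref{incr}) and the definition of the norm,
\[
\|g_{j+1}-g_j\|_{(s')}\le Ch_j^{-s'}m_j=O(2^{-j}).
\]
So $g_j$ converges to some $g\in B^{s'}_{2,\infty}$, and $Lg=r$ almost everywhere on $F$.

Finally, expand $g$ in compactly supported $C^2$ wavelets, normalized in $L^\infty$. Its coefficients on the dyadic cubes $Q$ of side $2^{-j}$ satisfy $\sum_Q|c_Q|^2|Q|=O(2^{-2js'})$, and any series with $|c_Q|=O(2^{-js''})$ is of class $C^{s''}$ \cite[Chapter 6]{Meyer}. Discard the terms with $|c_Q|>\lambda2^{-js''}$. By Chebyshev's inequality this changes $g$ only on a set of measure $O(\lambda^{-2})$. For large $\lambda$ we obtain a $C^{s''}$ solution of (\ref{lin}) on a subset of $F$ of positive measure. $\Box$

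\subsection{Proofs of the theorems}

{\bf Proof of Theorem \ref{t1}.} The argument has three steps.

{\it Step 1: The foliations of the net.} Regard the input and the output $y_v$ of each neuron as $C^k$ functions on $\Omega$. Shrink $\Omega$ so that all the input maps have constant rank. For the $v$th neuron, take a maximal set of input components with independent gradients. Complete it by coordinate functions to a submersion $\pi_{v+2}$ into $\R^{d-1}$. After further shrinking, the constant rank theorem gives $y_v=g_v\circ\pi_{v+2}$ with $g_v\in C^k(\R^{d-1})$. Let $\pi_1$ and $\pi_2$ omit the first and the last coordinate, respectively. Put $M=N+2$, and take $V$ from Proposition \ref{p2}.

For $0\le j\le M$, let $\mathcal R_j$ be the ring of functions on $V$ generated by $\Q$, the functions $\partial^\beta\psi_i$, and all $g\circ\pi_c$ with $c\le j$ and $g\in C^{1+}(\R^{d-1})$. The ring $\mathcal R_2$ contains the real constants and the coordinates. By the chain rule and induction, $y_v$ and its first derivatives lie in $\mathcal R_{v+2}$, and
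\begin{equation}\label{tri}
\text{the entries of }d\pi_j\text{ lie in }\mathcal R_{j-1}.
\end{equation}

Consider the following statement.
\begin{quote}
$(\mathrm A_j)$ There are finitely many elements of $\mathcal R_j$ such that, for $x$ in a set of positive measure, the family $(\partial^\beta f(x))_\beta$ is algebraically dependent over the field generated by their values at $x$.
\end{quote}
Statement $(\mathrm A_M)$ holds because $f\in\mathcal R_M$, and $(\mathrm A_0)$ gives the first assertion of the theorem. We show that $(\mathrm A_j)$ implies $(\mathrm A_{j-1})$.

{\it Step 2: Repeated differentiation.} The elements in $(\mathrm A_j)$ lie in a ring $\mathcal R'=\mathcal R_{j-1}[a_1,\dots,a_n]$, where each $a_i$ is a $C^{1+}$ function of $\pi_j$. Let $X=(X^1,\dots,X^d)$ be the vector of signed maximal minors of $d\pi_j$. It vanishes nowhere, its components lie in $\mathcal R_{j-1}$, and $Xa_i=0$. After passing to a subset of positive measure and relabelling, we may assume $X^1\ne0$.

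Order the multi-indices by degree and then lexicographically, with $\mathbf e_1$ the largest unit vector. Say that $\beta$ is \emph{solved} on $E$ if there is a polynomial $P$ over $\mathcal R'$, in variables $Z_\gamma$ with $\gamma\le\beta$, such that
\[
P=0\quad\text{and}\quad\partial P/\partial Z_\beta\ne0\qquad\text{on }E
\]
after the substitution $Z_\gamma=\partial^\gamma f$.

Some $\beta$ is solved on a set of positive measure. To see this, take at each $x$ the first derivative in our order that is algebraic over the earlier ones and the field in $(\mathrm A_j)$. Clear denominators in its minimal polynomial. The result is an integer polynomial in the chosen elements and the $Z_\gamma$. There are only countably many of these, so one of them works on a set of positive measure.

If $\beta$ is solved on $E$, with $|E|>0$, then $\beta+\mathbf e_1$ is solved on a subset of positive measure. Indeed, a $C^1$ function that vanishes on $E$ has zero gradient almost everywhere on $E$. Apply $X$ to $P=0$, and use (\ref{tri}) and $Xa_i=0$. Almost everywhere on $E$ we get
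\begin{equation}\label{diff}
\sum_{\gamma\le\beta}\sum_{i=1}^dX^i\frac{\partial P}{\partial Z_\gamma}\,\partial^{\gamma+\mathbf e_i}f+p_0+\sum_{c<j}p_c\cdot(b_c\circ\pi_c)=0 .
\end{equation}
Here $b_c$ lists the first derivatives of those functions $g$ for which $g\circ\pi_c$ occurs in $P$, so $b_c$ is continuous. The function $p_0$ and the entries of $p_c$ are polynomials over $\mathcal R'$ in the $\partial^\gamma f$ with $\gamma\le\beta$.

Everything in (\ref{diff}) except the $b_c$ is of class $C^{1+}$. By Proposition \ref{p2}, we may replace the $b_c$ by $C^{1+}$ functions and keep (\ref{diff}) on a subset of positive measure. It then becomes a polynomial relation over the same ring $\mathcal R'$. Its highest variable is $Z_{\beta+\mathbf e_1}$, which occurs linearly with coefficient $X^1\,\partial P/\partial Z_\beta\ne0$. This proves the assertion.

{\it Step 3: Elimination.} By Step 2, the $n+1$ indices $\beta,\beta+\mathbf e_1,\dots,\beta+n\mathbf e_1$ are solved on a common set $E$ of positive measure. The relations involve $a_1,\dots,a_n$ and finitely many elements of $\mathcal R_{j-1}$. For $x\in E$, let $\mathbb K$ be the field generated by the values of the latter. Let $\nu$ be the number of indices $\gamma\le\beta+n\mathbf e_1$.

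The $\nu$ numbers $\partial^\gamma f(x)$ have transcendence degree at most $\nu-n-1$ over the field $\mathbb K(a_1(x),\dots,a_n(x))$. Their transcendence degree over $\mathbb K$ is therefore at most $\nu-1$. This proves $(\mathrm A_{j-1})$.

If $D=d$, then $\mathcal R_0=\Q$. By countability, one nonzero integer polynomial in the derivatives of $f$ vanishes on a set of positive measure. If $f$ is analytic on a connected domain, it vanishes identically. $\Box$

\medskip
{\bf Proof of Theorem \ref{t2}.} (i) Square roots of distinct primes are linearly independent over $\Q$. By the Lindemann--Weierstrass theorem, the numbers $\partial^\beta f^*(0)=e^{-\sqrt{\mathfrak p_\beta}}$ are algebraically independent. If $f^*$ agreed with a net on a ball, Theorem \ref{t1} would give a nontrivial integer polynomial relation among its derivatives there. By analytic continuation the relation would hold at $0$, which is impossible.

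(ii) Cover $\mathcal X$ by finitely many graph charts, and in one of them put $f(x)=G(x,\psi(x))$. Fix $x$ and $n$. Condition on all $\omega_\beta$ except those of the monomials of degree at most $n$ in the $d$ chart coordinates. The remaining coefficients determine $(\partial^\beta f(x))_{|\beta|\le n}$ by an affine bijection, so this vector has a density. The field generated by the $\partial^\beta\psi_i(x)$ is countable. Hence the derivatives of $f$ at $x$ are almost surely algebraically independent over it. By Fubini's theorem, almost surely this holds for almost every $x$ in every chart. Theorem \ref{t1} then excludes a representation on any open set.

(iii) Suppose that the infimum is zero. By the Arzel\`a--Ascoli theorem, a minimizing sequence has a subsequence along which $N$ is constant, the polynomials converge, and the activation functions converge locally uniformly to $C^k$ functions. These nets converge uniformly on $\mathcal X$ to a net in $\mathfrak N^k_{d-1}$. It equals $f_\rho$ almost everywhere with respect to $\rho_X$, and hence on all of $\mathcal X$. This contradicts (ii). $\Box$

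\end{document}
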